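\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\cC}{{\cal C}}
\newcommand{\tw}{{\rm tw}}
\newcommand{\opt}{{\rm opt}}
\newcommand{\nt}[1]{\mathtt{#1}}

\begin{document}

\title{Backbone tree-width determines which RNA pseudoknots\\ can be predicted in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predicting the structure of a biomolecule amounts to choosing a best graph that retains the backbone of the molecule. For RNA with pseudoknots, polynomial-time algorithms have been designed for one class of structures after another, and bounded tree-width has emerged as a sufficient condition for tractability. Whether the condition is also necessary has not been known.

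This paper proves that it is, unless ${\rm FPT}={\rm W[1]}$. For every recursively enumerable class of pseudoknot shadows, a structure as good as the best one in the class can be found in polynomial time if and only if the class has bounded tree-width. For tree-width $k$ the exponent is $O(k)$, and under the Exponential Time Hypothesis no class allows $o(k/\log k)$. The lower bounds hold for the four-letter alphabet and a fixed energy model, such as Turner's stacking energies with any nonnegative loop and pseudoknot penalties of polynomial growth. In each such model, unrestricted folding is shown to be NP-hard, even with additive error $n^{1/5}$. The algorithm counts every graph of tree-width at most $k$ over the backbone exactly once, so it also yields exact partition functions.
\end{abstract}

\noindent
{\bf Keywords}: backbone $k$-tree, tree-width, RNA pseudoknot, nearest neighbor energy model, complexity dichotomy, partition function, dynamic programming

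\section{Introduction}

Many inference tasks on sequences ask for a graph of hidden relationships that contains the sequence itself as a Hamiltonian path, the {\it backbone}. A central example is RNA folding, where the hidden edges are base pairs and the objective is minimum free energy. When base pairs may not cross, the problem is solved by dynamic programming \cite{Zuker}. Natural RNAs, however, often contain crossing pairs, called {\it pseudoknots}.

The usual response has been to admit only certain types of pseudoknots. Rivas and Eddy \cite{RivasEddy}, Akutsu \cite{Akutsu}, Dirks and Pierce \cite{DirksPierce}, and Reidys {\it et al.} \cite{Reidys} each gave a class together with a polynomial-time algorithm for it. Marchand {\it et al.} \cite{Marchand} automated the design. From any finite list of pseudoknot types they derive an algorithm whose exponent is governed by tree-width.

Much less is known about the limits of this approach. NP-hardness has been proved for very large classes, such as all structures or all planar structures. The proofs either design the energy function for the reduction \cite{LyngsoPedersen,Akutsu} or score stacked pairs only and ignore the other loops \cite{Ieong,Lyngso,Sheikh}. Ducloz, Shalaby and Woods \cite{Ducloz} list as open whether single-strand folding with pseudoknots is NP-hard in the nearest neighbor model, which scores both stacks and loops.

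A general positive principle comes from the work on backbone $k$-trees. Ding {\it et al.} \cite{Ding} observed that most resolved RNA interaction graphs have small tree-width, and they optimized over backbone $k$-trees in time $O(n^{k+1})$. Dastjerdi and Cai \cite{DC} placed the method in the setting of Markov network approximation and obtained polynomial time for every bounded-degree spanning tree as backbone. They also gave a reduction from $k$-Clique, with freely chosen clique scores, as evidence that the exponent must grow with $k$. This leaves open whether tree-width is the right restriction in the first place. An RNA instance is only a word on four letters, the energy function is fixed, and the algorithm may choose which graph to output. Indeed, if the energy merely counts base pairs, a maximum matching algorithm optimizes over structures of unbounded tree-width.

In this paper we show that, once stacking matters, bounded tree-width is the only source of tractability. We describe a class of pseudoknots by a set of {\it shadows} \cite{Reidys}, with no closure assumption. Folding is polynomial if the shadows have bounded tree-width. Otherwise, unless ${\rm FPT}={\rm W[1]}$, no polynomial-time algorithm comes within $n^{1/5}$ of the best energy in the class, even if it may output structures outside the class (Theorem~\ref{dichotomy}). Thus whatever any polynomial-time algorithm guarantees for a class of shadows is also guaranteed by optimization over subgraphs of backbone $k$-trees, for some fixed $k$. Our exponent is optimal up to a logarithmic factor for every class (Theorem~\ref{eth}). The same proof gives NP-hardness of unrestricted folding (Theorem~\ref{np}).

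The lower bounds hold for every energy model that is {\it stable} in the sense of Definition~\ref{stable}, and so they answer the question of \cite{Ducloz} for these models. Turner's stacking energies with nonnegative loop penalties are stable, and moderate loop bonuses are allowed. The proof needs $\nt{G}$--$\nt{U}$ pairs, and it does not cover large bonuses such as those for coaxial stacking.

The hardness proof has two steps. First, $\nt{G}$--$\nt{U}$ pairs let us encode an arbitrary compatibility graph in a sequence whose stacking energy depends only on where helices are interrupted. Second, a long hairpin with two possible registers forces an all-or-nothing choice that can be evaded only by very many interruptions. The resulting gap outweighs all loop terms. All-or-nothing vertices are familiar from general factor problems \cite{Lovasz}, and our source of hardness is the theory of constraint satisfaction on fixed graphs \cite{GSS,Grohe,Marx}.

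The algorithm combines the interval states of \cite{Ding,DC}, the component recursion of \cite{ACP}, and logical types \cite{Courcelle,Makowsky}. We use the types to single out one decomposition of each graph, an idea related to \cite{BP}. Zou {\it et al.} \cite{Zou} recently counted labeled graphs of bounded tree-width exactly, and showed that prescribing forbidden pairs of vertices makes such counting hard. With a backbone, we can allow arbitrary position-specific weights (Theorem~\ref{sum}).

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. The {\it backbone} on $[n]$ is the path with edges $(i,i+1)$, which we call {\it links}.

\subsection{$k$-tree and tree-width}

A {\it tree-decomposition} of a graph is a tree of vertex sets, called {\it bags}, such that every edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The {\it tree-width} $\tw(G)$ is the least $k$ for which all bags can have size at most $k+1$. Equivalently, it is the least $k$ for which $G$ is a subgraph of a $k$-tree. Every clique lies in some bag, and taking minors does not increase tree-width.

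We abbreviate monadic second-order logic as MSO. The graphs of tree-width at most $k$ have a finite, computable set of forbidden minors \cite{Lagergren}. Hence the property $\tw\le k$ is expressible in MSO.

\subsection{Structures and shadows}

\begin{definition}\rm
A {\it structure} on a sequence $w\in\{\nt A,\nt C,\nt G,\nt U\}^n$ is a set $S$ of disjoint pairs $(i,j)$ with $j-i\ge4$ and $w_iw_j\in\{\nt{AU},\nt{UA},\nt{CG},\nt{GC},\nt{GU},\nt{UG}\}$. Pairs $(i,j)$ and $(i',j')$ {\it cross} if $i<i'<j<j'$.
\end{definition}

Let $S^\times$ be the set of pairs of $S$ that cross some other pair. Two pairs $(i,j),(i',j')\in S^\times$ with $i<i'<j'<j$ are {\it parallel} if no end of a pair in $S^\times$ lies strictly between $i$ and $i'$ or strictly between $j'$ and $j$. A {\it band} is a maximal chain of successively parallel pairs, possibly a single pair.

\begin{definition}\rm
The {\it shadow} of $S$ is the perfect matching $M$ on $[2m]$ obtained by keeping the outermost pair of each of the $m$ bands and renumbering the ends in order. The graph $G(M)$ consists of the backbone on $[2m]$ and the pairs of $M$. The {\it width} of $M$ is $\tw(G(M))$, and is $0$ if $M$ is empty.
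\end{definition}

A perfect matching is a shadow exactly when each of its pairs crosses another and no two are parallel. A {\it class} $\cC$ is any set of shadows that includes the empty one. A {\it $\cC$-structure} is a structure whose shadow is in $\cC$. So a class restricts only the way helices cross. It leaves their lengths and the pseudoknot-free parts unrestricted.

\subsection{Energy models}

A {\it stack} of $S$ consists of two pairs $(i,j),(i+1,j-1)\in S$. It {\it uses} the links $(i,i+1)$ and $(j-1,j)$, and its {\it kind} is $w_iw_{i+1}/w_{j-1}w_j$. A link is used by at most one stack. It is {\it broken} if it is used by none. We write $b(S)$ for the number of broken links. This is the total length of all loops other than stacks. An {\it energy model} has the form
\[
E(w,S)=\sum_{\text{stacks of }S}s(w_iw_{i+1}/w_{j-1}w_j)+\Lambda(w,S).
\]
Here $s$ is a fixed rational table with $s(x/x')=s(x'/x)$, and $\Lambda$ collects all other loop and pseudoknot terms.

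\begin{definition}\rm\label{stable}
An energy model is {\it stable} if the following hold.
\begin{itemize}
\item[(S1)] There are positive rationals $y(x)$, for $x\in\{\nt{CC},\nt{CU},\nt{UC},\nt{GG},\nt{AG},\nt{GA},\nt{CG},\nt{GC}\}$, such that $s(x/x')=-y(x)-y(x')$ for the seven kinds $x/x'$ in Table~\ref{table}.
\item[(S2)] There are a constant $\delta<\min y$ and an integer $c\ge1$ such that, for all $w$ and $S$,
\[-\delta\, b(S)-c\ \le\ \Lambda(w,S)\ \le\ c\,(b(S)+1)^c .\]
\end{itemize}
\end{definition}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
$x/x'$&$\nt{CC}/\nt{GG}$&$\nt{CU}/\nt{GG}$&$\nt{UC}/\nt{GG}$&$\nt{CU}/\nt{AG}$&$\nt{UC}/\nt{GA}$&$\nt{CG}/\nt{CG}$&$\nt{GC}/\nt{GC}$\\ \hline
$-s(x/x')$&3.3&2.1&1.5&2.1&2.4&2.4&3.4\\
$y(x)$&2.55&1.35&0.75&1.35&0.75&1.2&1.7\\
$y(x')$&0.75&0.75&0.75&0.75&1.65&1.2&1.7
\end{tabular}
\caption{The seven kinds of stack, their Turner 2004 energies in kcal/mol \cite{NNDB}, and a solution of (S1). Both dinucleotides are read from $5'$ to $3'$.}
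\label{table}
\end{table}

The equations in (S1) can be solved for every table $s$, starting from any value of $y(\nt{GG})$. Only positivity is an assumption. Turner's table has a solution with $\min y=0.75$. So (S2) admits all nonnegative loop penalties of polynomial growth, and also net bonuses of up to $0.7$ kcal/mol per broken link. The stack-counting model of \cite{Lyngso}, with $s=-1$ and $\Lambda=0$, is stable with $y=1/2$.

The inequality $\delta<\min y$ has to be strict. Take $s=-1$ and let $-\Lambda$ be the number of maximal helices, which is at most $(b(S)+1)/2$. The bounds in (S2) then hold with $\delta=\min y=1/2$. But $E(w,S)=-|S|$, which a maximum matching minimizes.

Stability is what the lower bounds need. The algorithm needs instead the following condition. A {\it two-pair loop} of $S$ is a tuple $(i,j,i',j')$ with $(i,j),(i',j')\in S$ and $i<i'<j'<j$, such that no paired position lies strictly between $i$ and $i'$ or strictly between $j'$ and $j$.

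\begin{definition}\rm\label{definable}
An energy model is {\it definable} if there are MSO formulas $\psi_1,\dots,\psi_\rho$ over $([n],<,S)$ and polynomial-time computable rational tables $t_0,\dots,t_\rho$ such that $\Lambda(w,S)$ is the sum of
\begin{itemize}
\item[(1)] $t_0(w;i,j,i',j')$ over all two-pair loops, and
\item[(2)] $t_r(w;i,j)$ over all $r\ge1$ and all $(i,j)$ that satisfy $\psi_r$ and have $(i,j)\in S$ or $i=j$.
\end{itemize}
A class is {\it definable} if it is the set of shadows $([2m],<,M)$ satisfying some MSO sentence.
\end{definition}

Definable models allow arbitrary tables for hairpins, bulges and interior loops, and the customary affine penalties for multiloops and pseudoknots. Finite classes are definable, and so are classes given by finitely many forbidden patterns.

\section{Folding with restricted pseudoknot topology}

Fix an energy model, and let $\opt_\cC(w)$ be the least energy of a $\cC$-structure on $w$.

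\begin{definition}\rm
The problem {\it $\cC$-Folding} is: given $w$, find a structure $S$ on $w$ with $E(w,S)\le\opt_\cC(w)$. It is solved {\it with error} $e(n)$ if $E(w,S)\le\opt_\cC(w)+e(n)$, where $n=|w|$.
\end{definition}

The output need not be a $\cC$-structure. This makes lower bounds stronger, since they also exclude algorithms that search a larger space. It also keeps the cost of testing membership in $\cC$ out of the question.

We first show that a structure with a narrow shadow fits, together with its loops, into a backbone $k$-tree with small $k$. Let $G^+(S)$ consist of the backbone on $[n]$, the pairs of $S$, and a clique on every two-pair loop.

\begin{lemma}\label{width}
If the shadow of $S$ has width $k$, then $\tw(G^+(S))\le 8k+9$.
\end{lemma}

\pf
Let $K(S)$ be the graph on the paired positions whose edges are the pairs of $S$ and the edges between cyclically consecutive paired positions. If $S'\subseteq S$, then $K(S')$ is a minor of $K(S)$.

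We claim that $\tw(K(S))\le\max\{2,\tw(K(S^\times))\}$, by induction on $|S|$. If $S\ne S^\times$, choose a pair $e$ that crosses nothing. Let $S_1$ be the pairs inside $e$ and $S_2$ the remaining pairs other than $e$. Then $K(S)$ is obtained by gluing $K(S_1\cup\{e\})$ and $K(S_2\cup\{e\})$ along the edge $e$. For $t=1,2$, the graph $K(S_t\cup\{e\})$ is either a single edge or a subgraph of $K(S_t)$ with a path added between two adjacent vertices. Its tree-width is thus at most $\max\{2,\tw(K(S_t))\}$. Since $S_t^\times\subseteq S^\times$, the claim follows.

Suppose the shadow $M$ is nonempty. For a band $(i_1,j_1),\dots,(i_r,j_r)$, listed from the outside, call $i_1,j_1,i_r,j_r$ its corners. In an optimal tree-decomposition of $G(M)$, replace every vertex by the corners of its band. For each band, attach the path of bags
\[\{i_t,j_t,i_{t+1},j_{t+1},i_r,j_r\},\qquad t=1,\dots,r-1,\]
to a bag containing its corners. Finally add the first position of $S^\times$ to all bags. This is a tree-decomposition of $K(S^\times)$ with bags of size at most $4k+5$. By the claim, $K(S)$ has one with the same bound, also when $M$ is empty.

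In that decomposition, add to each bag the partners of its members. The result is a tree-decomposition, because partners are adjacent, and its bags have size at most $8k+10$. In a two-pair loop, $i$ and $i'$ are adjacent in $K(S)$, so the whole loop now lies in a bag. Each run of unpaired positions is a path attached to at most two positions that share a bag. It can be added with bags of size at most $3$.
\epf

\section{Algorithm}

A graph of tree-width $k$ usually lies in many backbone $k$-trees. This is harmless for optimization, but it prevents the computation of partition functions. We give a dynamic program that generates each graph once.

\subsection{Tree-decomposition representation}

Fix $k\ge1$ and finitely many relation symbols. A {\it fact} is an expression $R(x_1,\dots,x_r)$, with $r\ge1$ and entries in $[n]$. For a set $A$ of facts, let $G(A)$ consist of the backbone on $[n]$ and a clique on the entries of every fact.

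A {\it gap} of $X\subseteq[n]$ is a maximal interval of $[n]\setminus X$. A {\it frame} is a pair $(C,X)$ in which $|X|\le k$ and $C$ is a nonempty union of gaps of $X$. There are $O(n^k)$ frames.

\begin{definition}\rm
Let $(C,X)$ be a frame, and let $A$ be a set of facts with entries in $C\cup X$, each having an entry in $C$. Let $G_A$ be the graph on $C\cup X$ formed by the cliques of these facts and the links with an end in $C$.
\begin{itemize}
\item[(1)] $A$ is a {\it piece} if $C$ induces a connected subgraph of $G_A$ and every vertex of $X$ has a neighbor in $C$.
\item[(2)] A piece is {\it feasible} if $G_A$ has tree-width at most $k$ after $X$ is made a clique.
\item[(3)] A vertex $v\in C$ is a {\it pivot} if $G_A$ has tree-width at most $k$ after $X\cup\{v\}$ is made a clique.
\end{itemize}
\end{definition}

A piece is {\it split} at $v\in C$ as follows. Let $C_1,\dots,C_r$ be the components of the subgraph induced by $C\setminus\{v\}$. Let $X_i\subseteq X\cup\{v\}$ be the neighborhood of $C_i$, and let $A_i$ be the set of facts with an entry in $C_i$. Let $A_0$ be the set of remaining facts. These contain $v$ and lie in $X\cup\{v\}$. The sets $A_0,\dots,A_r$ partition $A$.

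\begin{lemma}\label{pivot}
A piece is feasible if and only if it has a pivot. If it is split at a pivot, then for each $i\ge1$ the pair $(C_i,X_i)$ is a frame and $A_i$ is a feasible piece on it.
\end{lemma}

\pf
A piece with a pivot is clearly feasible. Conversely, take a decomposition that witnesses feasibility and root it at a bag containing $X$. The bags that meet $C$ form a subtree, since $C$ is connected. Every $x\in X$ occurs both in this subtree and in the root. Hence the top bag of the subtree contains $X$ and some $v\in C$, and $v$ is a pivot. Note that this argument derives the bound $|X|\le k$ and does not assume it.

Now split at a pivot $v$. All backbone neighbors of $C_i$ lie in $C_i\cup X_i$, so $C_i$ is a union of gaps of $X_i$. Every edge of $G_A$ that meets $C_i$ is an edge of $G_{A_i}$. The graph $G_{A_i}$ with a clique on $X_i$ is a subgraph of $G_A$ with a clique on $X\cup\{v\}$, so its tree-width is at most $k$. The preceding argument gives $|X_i|\le k$.
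\epf

We make the decomposition unique by always splitting at the {\it least} pivot. The dynamic program must then recognize least pivots from a bounded amount of information.

Fix an MSO sentence $\varphi$ over $<$ and the relation symbols. Regard a set $A$ of facts on a frame as the relational structure $(C\cup X,<,A)$, with constants for the members of $X$ in increasing order. The graph $G_A$ is definable in it, because its links join exactly those consecutive elements of which at least one is in $C$. So ``$A$ is a piece'' and ``$v$ is the least pivot'' are MSO properties. Let $q$ bound the quantifier ranks of these two formulas and of $\varphi$. The {\it type} of a relational structure is the set of MSO sentences of rank at most $q$ that it satisfies. There are finitely many types.

An {\it assembly} for a frame $(C,X)$ consists of:
\begin{itemize}
\item[(1)] a vertex $v\in C$, and a set $A_0$ of facts on $X\cup\{v\}$ that all contain $v$;
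\item[(2)] frames $(C_i,X_i)$, $1\le i\le r$, listed by least element of $C_i$, such that the $C_i$ partition $C\setminus\{v\}$ and $X_i\subseteq X\cup\{v\}$;
\item[(3)] a type $\theta_i$ for each of these frames.
\end{itemize}
Each $C_i$ is a union of gaps of $X\cup\{v\}$. The {\it pattern} of an assembly is its description with each member of $X\cup\{v\}$ replaced by its rank, and each gap by the number of members below it. The number of patterns is independent of $n$.

\begin{lemma}\label{compose}
Given an assembly, let $A_i$ be a piece of type $\theta_i$ on $(C_i,X_i)$, for $1\le i\le r$. Then the type of $A_0\cup\dots\cup A_r$ on $(C,X)$, with an extra constant for $v$, depends only on the pattern.
\end{lemma}

\pf
This is the standard composition argument; see \cite{Makowsky}, which also shows that such dependence is computable. Consider two unions with the same pattern. In the $q$-round Ehrenfeucht--Fra\"{\i}ss\'e game for MSO, the duplicator answers on $X\cup\{v\}$ by rank, and on each $C_i$ by a winning strategy for the two pieces of type $\theta_i$. Facts are preserved because each belongs to a single $A_i$. The order inside each $C_i$ is preserved too.

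It remains to check the other order relations. For $z\in C_i$, the nearest member of $X\cup\{v\}$ below $z$, if there is one, is a backbone neighbor of $C_i$ and so belongs to $X_i$. Therefore the comparisons of $z$ with $X_i$ determine its gap. The strategy thus preserves gaps, and with them the whole order.
\epf

\subsection{Dynamic programming}

Give each fact a weight $\omega$ in a commutative semiring, and let $\omega(A)$ be the product of the weights of the facts in $A$. Define $F(C,X,\theta)$ as the sum of $\omega(A)$ over the feasible pieces of type $\theta$ on $(C,X)$.

An assembly {\it yields} $\theta$ if the type given by Lemma~\ref{compose} says that the union is a piece of type $\theta$ whose least pivot is $v$. The recurrence is
\begin{equation}\label{dp}
F(C,X,\theta)=\sum_{\text{assemblies for }(C,X)\text{ yielding }\theta}\ \omega(A_0)\prod_{i=1}^r F(C_i,X_i,\theta_i).
\end{equation}
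Its base cases are the frames with $|C|=1$, where $r=0$.

\begin{lemma}\label{correct}
Recurrence (\ref{dp}) is correct.
\end{lemma}

\pf
By Lemma~\ref{pivot}, splitting a feasible piece of type $\theta$ at its least pivot gives an assembly that yields $\theta$, together with feasible pieces $A_i$ of types $\theta_i$. Conversely, take any such assembly and any such pieces. By Lemma~\ref{compose} their union is a piece of type $\theta$ with least pivot $v$, and so it is feasible. In the union, $C_i$ is connected and has neighborhood exactly $X_i$. Hence splitting at $v$ returns the data we started from. The two maps are mutually inverse, and $\omega(A)=\prod_{i=0}^r\omega(A_i)$.
\epf

Every set of facts is a piece on the frame $([n],\emptyset)$, and it is feasible exactly when $\tw(G(A))\le k$. Its type determines whether it satisfies $\varphi$. There are $O(n^k)$ frames with $O(n)$ assemblies each. Evaluating (\ref{dp}) in order of increasing $|C|$ proves the following.

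\begin{theorem}\label{sum}
For every fixed $k\ge1$ and MSO sentence $\varphi$, the sum of $\omega(A)$ over all sets $A$ of facts with $([n],<,A)\models\varphi$ and $\tw(G(A))\le k$ can be computed with $O(n^{k+1})$ semiring operations.
\end{theorem}

\begin{theorem}\label{fold}
Fix a definable energy model and a class $\cC$ whose shadows have width at most $k$. After the energy tables are computed, $\cC$-Folding can be solved with $O(n^{8k+10})$ arithmetic operations. If $\cC$ is definable, the same bound holds for finding an optimal $\cC$-structure, for computing the partition function $\sum_S e^{-E(w,S)/RT}$ over the $\cC$-structures, and for sampling from their Boltzmann distribution.
\end{theorem}

\pf
Encode $S$ by one fact for each pair, one for each two-pair loop, and one for each term in Definition~\ref{definable}(2). The encoding is injective, its graph is $G^+(S)$, and an MSO sentence says that a set of facts encodes a set of disjoint pairs with $j-i\ge4$. Give each fact its energy, counting stacks among the two-pair loops. A pair fact costs $0$ if its letters may pair and $+\infty$ otherwise.

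Apply Theorem~\ref{sum} with width $8k+9$ in the $(\min,+)$ semiring, and trace back an optimal solution. By Lemma~\ref{width}, all $\cC$-structures are among the candidates.

The ends of the outermost pairs of the bands form a first-order definable set. So if $\cC$ is definable, we can add its sentence, restricted to that set, to $\varphi$. The candidates are then exactly the $\cC$-structures, each occurring once. Boltzmann weights in the $(+,\times)$ semiring give the partition function. Choosing each assembly with probability proportional to its term in (\ref{dp}) gives a sample.
\epf

Theorem~\ref{sum} also applies to the network models of \cite{DC}. Encode a directed acyclic graph by one fact per vertex, listing the vertex and then its parents in increasing order. The cliques of these facts form the moral graph, and acyclicity is an MSO property.

\begin{corollary}
For fixed $k$, the sum of any product of local scores over all Bayesian networks whose moral graph retains the backbone and has tree-width at most $k$ can be computed with $O(n^{k+1})$ operations.
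\end{corollary}

\section{Optimality in complexity}

Throughout this section the energy model is fixed and stable. A {\it binary CSP instance} on a graph $G$ has a domain $D$ of size $d$ and a relation $R_{pp'}\subseteq D^2$ for each edge $pp'$. It is {\it satisfiable} if some map $V(G)\to D$ respects all the relations. We use two known results.

\begin{proposition}\label{csp}
Let $\cal G$ be a recursively enumerable class of graphs of unbounded tree-width, and consider binary CSP instances on graphs $G\in\cal G$.
\begin{itemize}
\item[{\rm(1)}] {\rm\cite{GSS,Grohe}} Unless ${\rm FPT}={\rm W[1]}$, satisfiability cannot be decided in time $f(G)\,d^{O(1)}$ for any computable $f$.
\item[{\rm(2)}] {\rm\cite{Marx}} Unless the Exponential Time Hypothesis fails, it cannot be decided in time $f(G)\,d^{o(k/\log k)}$ for any $f$, where $k=\tw(G)$.
\end{itemize}
\end{proposition}

\subsection{Encoding a graph in a sequence}

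Let $\Gamma$ be a simple graph on $[\nu]$. For $u\in[\nu]$, define {\it cell} $u$ as the word
\[
\nt C\,a_1\,\nt C\,a_2\cdots\nt C\,a_\nu\,\nt C\ \ \nt G\,z_\nu\,\nt G\cdots z_2\,\nt G\,z_1\,\nt G ,
\]
where
\[
a_i=\begin{cases}\nt C&\text{if }i=u,\\ \nt U&\text{otherwise,}\end{cases}
\qquad\qquad
z_i=\begin{cases}\nt G&\text{if }ui\text{ is an edge of }\Gamma,\\ \nt A&\text{otherwise.}\end{cases}
\]
Let $w(\Gamma)$ be the concatenation of cells $1,\dots,\nu$. Its length is $n=\nu(4\nu+2)$. Two cells are {\it zipped} if, for every $t$, the $t$-th base of one is paired with the $t$-th last base of the other.

\begin{lemma}\label{cells}
Let $w=w(\Gamma)$.
\begin{itemize}
\item[{\rm(1)}] Zipping distinct cells $u$ and $v$ uses only allowed letter pairs if and only if $uv$ is an edge of $\Gamma$.
\item[{\rm(2)}] In any structure $S$ on $w$, the zipped cells form a matching of $\Gamma$ that misses at most $b(S)$ cells. If a stretch of cells $u,u+1,\dots$ contains no broken link, then these cells are zipped with cells $v,v-1,\dots$ for some $v$.
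\item[{\rm(3)}] Give each link the value $y$ of its dinucleotide, and let $Y$ be the total over all links. Then every structure $S$ on $w$ satisfies
\[E(w,S)=-Y+\sum_{e\text{ broken}}y(e)+\Lambda(w,S).\]
\end{itemize}
\end{lemma}

\pf
(1) The fixed letters $\nt C$ and $\nt G$ face each other, and $a_i$ of either cell faces $z_i$ of the other. The letter $\nt U$ pairs with both $\nt A$ and $\nt G$. So the only conditions are that $z_u=\nt G$ in cell $v$ and $z_v=\nt G$ in cell $u$.

(2) If the link $(i,i+1)$ is unbroken and $i$ is paired with $j$, then $i+1$ is paired with $j-1$. Thus a cell with no broken internal link is paired, in reverse order, with an interval of the same length. Every allowed pair joins a pyrimidine ($\nt C,\nt U$) to a purine ($\nt A,\nt G$). The interval therefore consists of $2\nu+1$ pyrimidines followed by $2\nu+1$ purines, so it is a cell. It is a different cell, since adjacent bases cannot pair. Both statements follow, using (1).

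(3) Only the eight dinucleotides of (S1) occur in $w$. Among these, $\nt{CC}$ can stack only with $\nt{GG}$; $\nt{CU}$ only with $\nt{GG}$ or $\nt{AG}$; $\nt{UC}$ only with $\nt{GG}$ or $\nt{GA}$; and $\nt{CG}$ and $\nt{GC}$ each only with itself. Two purine dinucleotides cannot stack. So every stack is of one of the seven kinds, and its energy is minus the sum of $y$ over its two links. Each unbroken link is used by exactly one stack.
\epf

By part (3) and (S2), a structure on $w(\Gamma)$ has low energy when it has few broken links, and high energy when it has many. We next build $\Gamma$ so that few broken links are possible only for satisfiable instances.

\subsection{The transformation}

Let $M$ be a nonempty shadow on $[2m]$, and write $M(p)$ for the partner of $p$. Every pair of $M$ crosses another, so $M(p)\neq p\pm1$. Let a binary CSP instance on $G(M)$ and an integer $g\ge1$ be given. A {\it local solution} at $p$ is an assignment to $p$ and its neighbors that respects the relations on the edges at $p$. There are at most $d^4$ of them. Put
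\[B=2g,\qquad \ell=8B(g+2),\qquad N=md^4 .\]

The cells, that is, the vertices of $\Gamma$, are arranged in {\it regions} $1,\dots,2m$ from left to right. Region $p$ begins with a {\it token} of $B$ cells. It continues with one {\it slot} of $\ell$ cells for each local solution at $p$. A slot begins with its {\it ports}, of $B$ cells each, in this order:
\[\text{token port},\quad\text{port to }p-1,\quad\text{port to }M(p),\quad\text{port to }p+1 .\]
The port to $0$ or to $2m+1$ is omitted. Let $h\le4B$ be the number of port cells in the slot. Both $h$ and $\ell$ are even. The edges of $\Gamma$ are the following.
\begin{itemize}
\item[(a)] Number the cells of a slot $1,\dots,\ell$. Cells $i$ and $j$ of the slot are adjacent if $i+j=\ell+1$ or $i+j=\ell+1+h$.
\item[(b)] Every cell of a token is adjacent to every cell of every token port in its region.
\item[(c)] Let $pp'$ be an edge of $G(M)$, and take slots in regions $p$ and $p'$ whose local solutions agree on both $p$ and $p'$. Every cell of the first slot's port to $p'$ is adjacent to every cell of the second slot's port to $p$.
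\end{itemize}
Since $\ell\le48g^2$, there are $\nu\le 2m(B+d^4\ell)\le100Ng^2$ cells. Hence $w(\Gamma)$ has length
\begin{equation}\label{length}
n\le6\nu^2\le 6\cdot10^4\,N^2g^4 .
\end{equation}

The two sums in (a) are the two registers of a hairpin. The first covers the ports, and the second leaves all of them free. Note that the bound in the next lemma does not depend on $g$.

\begin{lemma}\label{complete}
If the instance is satisfiable, then $w(\Gamma)$ has a structure $S$ with shadow $M$ and $b(S)\le56N$.
\end{lemma}

\pf
Fix a satisfying assignment. In each region, call the slot of its restriction {\it open} and the other slots {\it closed}. In a closed slot, zip $i$ with $\ell+1-i$ for all $i$. In an open slot, zip $i$ with $\ell+1+h-i$ for all $i>h$. Zip each token, in reverse order, with the token port of the open slot in its region. For each edge $pp'$ of $G(M)$, zip the two corresponding ports of the open slots in reverse order.

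By Lemma~\ref{cells}(1), all letter pairs are allowed. Each of these operations creates one helix with two arms. When the arms are adjacent, remove the two innermost base pairs, so that $j-i\ge4$ holds throughout. There are at most $2md^4+2m+3m\le7N$ helices. A broken link lies at an end of an arm or was broken by a removal. This gives at most $8$ broken links per helix, so $b(S)\le56N$.

It remains to find the shadow. The helix inside a slot occupies an interval by itself, so it crosses nothing. Only closed slots lie between a token and the token port zipped with it, so token helices cross nothing. Next consider the helix for a link $(p,p+1)$. Between its arms lie only the slot helix of the open slot of $p$, some closed slots, and both arms of the token helix of $p+1$. So it crosses nothing either.

What remains is one helix for each pair $(p,p')$ of $M$, with one arm in region $p$ and one in region $p'$. These helices are arranged exactly as the pairs of $M$. Since $M$ is a shadow, they are the bands of $S$, and the shadow of $S$ is $M$.
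\epf

\begin{lemma}\label{sound}
If $w(\Gamma)$ has a structure $S$, of any shadow, with $b(S)\le g$, then the instance is satisfiable.
\end{lemma}

\pf
By Lemma~\ref{cells}(2), the zipped cells form a matching of $\Gamma$ with at most $g$ unmatched cells in total. Call a port cell {\it exported} if it is matched outside its slot.

\smallskip
{\it Step 1: a slot exports almost none or almost all of its port cells.}
Consider a slot with $u$ unmatched cells and $x$ exported cells. Its left half consists of $g+2$ blocks of $4B$ cells, and the ports lie in the first block. One of the other $g+1$ blocks contains no broken link. Let it be $I=\{a,\dots,a+4B-1\}$. Its cells have only edges of kind (a). By Lemma~\ref{cells}(2), there is a single $\sigma\in\{\ell+1,\ell+1+h\}$ such that each $i\in I$ is matched with $\sigma-i$. Call the slot {\it closed} if $\sigma=\ell+1$, and {\it open} otherwise.

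The partners of $I$ form the interval $I'=\{\sigma-a-4B+1,\dots,\sigma-a\}$ in the right half of the slot. Let
\[P=\{1,\dots,a-1\},\qquad Q=\{\sigma-a+1,\dots,\ell\}.\]
If $i\in P$ is matched with a cell $j$ of the slot, then
\[j\ge\ell+1-(a-1)\ge\sigma-a-4B+1 .\]
The cells of $I'$ are matched into $I$, so $j\in Q$. If $j\in Q$ is matched, then its partner $i$ lies in the slot, and
\[i\le\ell+1+h-(\sigma-a+1)\le a+4B-1 .\]
The cells of $I$ are matched into $I'$, so $i\in P$.

All port cells lie in $P$. Let $u_P$ and $u_Q$ count the unmatched cells of $P$ and $Q$. We have shown that $|P|-x-u_P=|Q|-u_Q$. Also $|P|-|Q|=\sigma-\ell-1$. Therefore
\begin{equation}\label{export}
x\le u\quad\text{in a closed slot},\qquad\qquad h-x\le u\quad\text{in an open slot}.
\end{equation}

\smallskip
{\it Step 2: every region has exactly one open slot.}
Suppose a region has none. Then each of its $B$ token cells is unmatched or is matched with an exported cell of a closed slot. By (\ref{export}), $B$ is at most the number of unmatched cells in the region. This contradicts $B>g$.

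Suppose a region has two. By (\ref{export}), their token ports together export at least $2B-g>B$ cells. These can be matched only into the token, which has $B$ cells. This is again a contradiction.

\smallskip
{\it Step 3: the open slots agree.}
Let $\alpha_p$ be the local solution of the open slot in region $p$. For an edge $pp'$, consider the $B$ cells of that slot's port to $p'$. By (\ref{export}), those that are not exported are at most as many as the unmatched cells of that slot. Those matched into closed slots of region $p'$ are at most as many as the unmatched cells of those slots. Together this accounts for at most $g<B$ cells. So some cell is matched into the open slot of region $p'$, and by (c) we have $\alpha_p(p')=\alpha_{p'}(p')$.

Consequently $(\alpha_p(p),\alpha_{p'}(p'))=(\alpha_p(p),\alpha_p(p'))\in R_{pp'}$ for every edge $pp'$. The assignment $p\mapsto\alpha_p(p)$ satisfies the instance.
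\epf

\begin{proposition}\label{reduction}
Given a nonempty shadow $M$ and a binary CSP instance on $G(M)$, one can compute in time $(md)^{O(1)}$ a sequence $w$ of length $n$, an integer $g$ and a rational $\tau$ with these properties.
\begin{itemize}
\item[{\rm(1)}] If the instance is satisfiable, some structure with shadow $M$ has energy at most $\tau$.
\item[{\rm(2)}] Every structure $S$ of energy at most $\tau+n^{1/5}$ has $b(S)\le g$.
\item[{\rm(3)}] If some structure $S$ has $b(S)\le g$, the instance is satisfiable.
\end{itemize}
\end{proposition}

\pf
Fix a rational $\varepsilon$ with $0<\varepsilon\le\min y-\delta$, and set
\[
H=56N\max y+c\,(56N+1)^c,\qquad
g=\Big\lceil\max\big\{2(H+c)/\varepsilon,\ (20/\varepsilon)^5N^2\big\}\Big\rceil .
\]
Let $w=w(\Gamma)$ and $\tau=H-Y$. By (\ref{length}), $n$ is polynomial in $N$, with an exponent that depends only on the energy model.

Part (1) follows from Lemma~\ref{complete}, Lemma~\ref{cells}(3) and the upper bound in (S2). Part (3) is Lemma~\ref{sound}. For part (2), Lemma~\ref{cells}(3) and the lower bound in (S2) give $E(w,S)\ge-Y+\varepsilon\,b(S)-c$. By (\ref{length}) and the choice of $g$,
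\[n^{1/5}\le10\,N^{2/5}g^{4/5}\le\varepsilon g/2 .\]
So $E(w,S)\le\tau+n^{1/5}$ implies $\varepsilon\,b(S)\le H+c+n^{1/5}\le\varepsilon g$.
\epf

The proof used (S2) only for sequences of the form $w(\Gamma)$.

\subsection{The dichotomy}

\begin{theorem}\label{dichotomy}
Assume ${\rm FPT}\ne{\rm W[1]}$. Fix a stable, definable energy model and a recursively enumerable class $\cC$. The following are equivalent.
\begin{itemize}
\item[{\rm(1)}] The shadows in $\cC$ have bounded width.
\item[{\rm(2)}] $\cC$-Folding can be solved in polynomial time.
\item[{\rm(3)}] $\cC$-Folding can be solved with error $n^{1/5}$ in polynomial time.
\end{itemize}
If $\cC$ is definable, they are also equivalent to:
\begin{itemize}
\item[{\rm(4)}] An optimal $\cC$-structure can be found in polynomial time.
\end{itemize}
\end{theorem}

\pf
By Theorem~\ref{fold}, (1) implies (2), and it implies (4) for definable classes. Each of (2) and (4) implies (3).

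Suppose that (3) holds and (1) fails. Then ${\cal G}=\{G(M):M\in\cC,\ M\ne\emptyset\}$ is recursively enumerable and has unbounded tree-width. Given a CSP instance on $G\in\cal G$, enumerate $\cC$ until a shadow $M$ with $G(M)\cong G$ appears. The time this takes is a computable function of $G$. Apply Proposition~\ref{reduction}, and run the algorithm of (3) on $w$ to obtain a structure $S$.

If the instance is satisfiable, then $\opt_\cC(w)\le\tau$, and so $b(S)\le g$. If it is not, then $b(S)>g$. This decides the instance in time $f(G)\,d^{O(1)}$, contrary to Proposition~\ref{csp}(1).
\epf

Theorem~\ref{fold} has exponent $O(k)$ for shadows of width $k$. No choice of shadows allows much less.

\begin{theorem}\label{eth}
Assume the Exponential Time Hypothesis. Fix a stable energy model and a recursively enumerable class $\cC$ of unbounded width. No algorithm, given $M\in\cC$ and $w$, solves $\{\emptyset,M\}$-Folding with error $n^{1/5}$ in time $f(M)\,n^{o(k/\log k)}$, where $k$ is the width of $M$ and $f$ is any function.
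\end{theorem}

\pf
Use the same decision procedure. Since $n\le(md)^{O(1)}$, with an exponent independent of $M$, it would run in time $f'(G)\,d^{o(k/\log k)}$ for some $f'$. This contradicts Proposition~\ref{csp}(2).
\epf

For classes with explicit wide members, the assumption ${\rm P}\ne{\rm NP}$ suffices. A structure or shadow is {\it bi-secondary} \cite{Haslinger} if it is the union of two crossing-free sets of pairs.

\begin{theorem}\label{np}
Fix a stable energy model, and let $\cC$ be any class that contains all bi-secondary shadows, for example the class of all shadows. It is NP-hard to decide, given $w$ and $\tau$, whether $\opt_\cC(w)\le\tau$. It is also NP-hard to solve $\cC$-Folding with error $n^{1/5}$.
\end{theorem}

\pf
We reduce from the problem of finding a clique of size $t$ in a graph. Define a matching $M_t$ with pairs $e_{r,j}$, for $r,j\in[2t]$. Their ends are arranged in blocks $0,\dots,2t$ from left to right. Block $r$ runs through the indices $j$ upward if $r$ is even and downward if $r$ is odd. For each $j$ it lists the left end of $e_{r+1,j}$ and then the right end of $e_{r,j}$, omitting pairs that do not exist.

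Pairs on the same level $r$ are nested, and levels differing by two or more use disjoint blocks. So the parity of $r$ splits $M_t$ into two crossing-free sets. For $r<2t$, every pair on level $r$ crosses the outermost pair on level $r+1$. Every pair on level $2t$ crosses the outermost pair on level $2t-1$. Pairs on different levels are never nested, and ends from the same level are never adjacent in blocks $1,\dots,2t-1$. So no two pairs are parallel, and $M_t$ is a bi-secondary shadow.

For $i,j\in[t]$, let $V_{i,j}$ be the set of the four ends of $e_{2i-1,j}$ and $e_{2i,j}$. In $G(M_t)$, this set is connected through block $2i-1$. It is adjacent to $V_{i,j+1}$ in the same block, and to $V_{i+1,j}$ in block $2i$. These sets thus form a $t\times t$ grid minor.

We use the standard encoding of a clique on a grid \cite{GSS}. The domain consists of the ordered pairs $(u,v)$ of vertices of the input graph. The relations inside $V_{i,j}$ force a common value $(u,v)$, with $u=v$ if $i=j$ and with $uv$ an edge otherwise. Adjacent sets with the same $i$ must agree on $u$, and adjacent sets with the same $j$ must agree on $v$. All other relations are trivial. The instance is satisfiable exactly when the graph has a clique of size $t$. Since $M_t$ has $4t^2$ pairs, Proposition~\ref{reduction} gives a polynomial-time reduction to both problems.
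\epf

\section{Conclusions}

Bounded tree-width over a backbone was introduced as a sufficient condition for efficient structure prediction. We have shown that for RNA with stable energies it is also necessary, for every recursively enumerable class of shadows, unless ${\rm FPT}={\rm W[1]}$. Tree-width also determines the exponent up to a logarithmic factor, and one dynamic program serves all tractable classes.

Three questions remain. The logarithmic factor is inherited from Proposition~\ref{csp}(2), and any improvement there carries over through Proposition~\ref{reduction}. Our encoding depends on $\nt G$--$\nt U$ pairs, so loop-based models with Watson--Crick pairs only are not covered. Finally, we have not checked (S2) against complete published tables with dangling-end bonuses, and coaxial stacking bonuses can violate it. The example after Definition~\ref{stable} shows that some restriction on bonuses is unavoidable, and it would be useful to know the exact one.

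\end{document}
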